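# The Joint Dimension of Weighted Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted random dot product graph (WRDPG) gives each node one latent vector in $\mathbb R^d$ for every moment of the edge weights. We ask how many linearly independent coordinates these vectors can contain altogether when the weights take $R$ nonzero values. Counting moments suggests $dR$. We show that the answer depends on the multiplicative structure of the weights. It is exactly $d\lfloor\sqrt R\rfloor$ for the counts $1,\dots,R$, and it is $d$ if and only if no three weights form a geometric progression. In general it is determined, up to a shift of $d$ by one, by a subspace packing problem known from quantum information theory. It is therefore proportional to $d$ for $d\le2$, this can fail from $d=3$ on, and its asymptotic slope is uncomputable. We also show that the upper bound is stable under truncation and perturbation of the moments, and that the number of coordinates gives the exact leading constant in the model's minimax redundancy.

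**Keywords:** Weighted random graph · Latent position model · Joint embedding · Projective packing

## 1 Introduction

Latent position models summarize a network by attaching a few coordinates to each node. The number of coordinates governs how the network can be visualized, clustered and stored. In the random dot product graph (RDPG) this number is explicit: node $i$ has a position $\mathbf x_i\in\mathbb R^d$, and the edge $ij$ appears with probability $\mathbf x_i^\top\mathbf x_j$ [2].

Several extensions handle edge weights. Inner products may set the parameters of a prescribed family of weight distributions [3], or only the expected weight [4]. In the WRDPG of Marenco, Bermolen, Fiori, Larroca and Mateos [1], they set every moment. Node $i$ has a sequence of positions $\mathbf x_i[k]\in\mathbb R^d$. Given these, the weights are independent and satisfy
$$\mathbb E[W_{ij}^k]=\mathbf x_i[k]^\top\mathbf x_j[k].$$
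The positions of order $k$ form the rows of a matrix $\mathbf X[k]$, which is estimated by spectrally embedding the $k$-th entrywise power of $\mathbf W$. An example in [1] shows that higher orders can separate communities which the first order barely distinguishes. How to combine the orders into a joint embedding is left open there.

This raises a prior question: *how many dimensions are there to combine?* We call the rank of $[\mathbf X[1]\mid\mathbf X[2]\mid\cdots]$ the *joint dimension*. If the weights take $R$ nonzero values, the Vandermonde system of [1, Section 4.1] shows that $R$ moments determine all the others, so the joint dimension is at most $dR$. Models for multilayer networks [5, 6] and for matrices of distributions [7] assume that a dimension of this kind is small. We know of no earlier work that determines it from the ranks of the moment matrices.

### 1.1 Proposed approach and contributions

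Let $V$ be the set of nonzero weights, and let $D(d,V)$ be the largest possible joint dimension. We join two weights by an edge when their geometric mean is not a weight, obtaining a graph $H_V$. Our main result (Theorem 3.1) is
$$\nu_{d-1}(H_V)+1\;\le\; D(d,V)\;\le\;\nu_d(H_V).$$
Here $\nu_d(H)$ is the largest total dimension of subspaces of $\mathbb R^d$, one for each vertex of $H$, such that adjacent vertices receive orthogonal subspaces. We complement it as follows.

1. **Exact values.** For counts, $D(d,\{1,\dots,R\})=d\lfloor\sqrt R\rfloor$. For every $V$, $D(d,V)\le d\lceil R/2\rceil$.
2. **Discriminative power.** Under the full-rank assumption of [1], higher moments can distinguish two nodes with the same first-order position if and only if $V$ contains a three-term geometric progression. This is possible for weights in $\{0,\dots,4\}$ and impossible for weights in $\{0,\dots,3\}$.
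3. **Dependence on $d$.** The identity $D(d,V)=d\,D(1,V)$ holds for all $V$ exactly when $d\le2$. The ratio $D(d,V)/d$ converges to the projective packing number of $H_V$, and this limit is uncomputable.
4. **Statistical meaning.** The upper bound needs only finitely many moments and is stable under errors. The minimax redundancy of the model on $N$ nodes is $(\tfrac12+o(1))D(d,V)\,N\log N$.

The upper bound comes from sorting linear combinations of nodes by their growth rate in $k$. This is a relative of the Newton polytope argument for sums of squares [8]. When $V$ is itself a geometric progression, the moment matrices are values of a univariate matrix polynomial, and the index sum theorem [9] can be used to obtain the bound $d(R+1)/2$. Projective packings are due to Roberson [10]. For item 3 we transfer known phenomena to the WRDPG: Kochen–Specker contextuality [11–13], the Frankl–Rödl theorem [14], and $\mathrm{MIP}^*=\mathrm{RE}$ [15].

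Section 2 gives definitions and examples. Section 3 proves the structural results, and Section 4 their statistical consequences. Three longer proofs are deferred to the appendices.

### Notational conventions

Vectors and matrices are written in bold. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{col}$ for the column space. The $j$-th largest singular value is $\sigma_j$, taken to be zero when $j$ exceeds the rank. Positive semidefinite is abbreviated PSD, and $\preceq$ is the associated order. The independence number of a graph $H$ is $\alpha(H)$.

## 2 Joint dimension of the WRDPG model

We first define the joint dimension and the packing problem that will describe it. We then give the examples behind our lower bounds.

### 2.1 Model specification

An *alphabet* is a finite nonempty set $V\subset(0,\infty)$, and $R=|V|$. Weights lie in $V\cup\{0\}$, with $0$ meaning that the edge is absent. We omit the order $k=0$, at which all nodes have the same unit vector.

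**Definition 2.1 (Configuration).** A *configuration* of dimension $d$ over $V$ consists of sequences $\{\mathbf x_i[k]\}_{k\ge1}$ in $\mathbb R^d$, $1\le i\le N$, such that for all $i,j$ the numbers $\mathbf x_i[k]^\top\mathbf x_j[k]$ are the moments of a probability distribution on $V\cup\{0\}$.

As in [1], the case $i=j$ is included. Thus a configuration is a finite list of points from the support of a weighted inner-product distribution. If $(\mathbf P_v)_{ij}$ is the probability of weight $v$ for the pair $(i,j)$, then
$$\mathbf X[k]\mathbf X[k]^\top=\sum_{v\in V}v^k\,\mathbf P_v,\qquad k\ge1.\tag{1}$$

**Definition 2.2 (Joint dimension).** The *joint dimension* of a configuration is the dimension of $\mathcal S=\sum_{k\ge1}\operatorname{col}\mathbf X[k]$. Its maximum over all $N$ and all configurations of dimension $d$ over $V$ is $D(d,V)$.

Equivalently, it is the dimension of the span of the $N$ latent sequences. The matrix $(v^k)_{1\le k\le R,\,v\in V}$ is invertible, so
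$$\mathcal S=\sum_{k\le R}\operatorname{col}\mathbf X[k]=\sum_{v\in V}\operatorname{col}\mathbf P_v.$$
Rescaling $V$ does not change $D(d,V)$. Placing two configurations in orthogonal subspaces, so that no edges join them, gives
$$D(d+d',V)\ge D(d,V)+D(d',V).\tag{2}$$

### 2.2 Packings and the graph of an alphabet

**Definition 2.3 (Packing).** A *packing* of a graph $H$ in $\mathbb R^d$ assigns to each vertex $v$ a subspace $U_v\subseteq\mathbb R^d$, possibly zero, so that adjacent vertices have orthogonal subspaces. Its *size* is $\sum_v\dim U_v$. The largest size is $\nu_d(H)$.

We have $\nu_0=0$ and $\nu_1=\alpha$, and direct sums give $\nu_{d+d'}\ge\nu_d+\nu_{d'}$. By Fekete's lemma, $\nu_d(H)/d$ converges to its supremum $\alpha_p(H)$, the *projective packing number* [10, 16]. The usual definition uses complex subspaces. Identifying $\mathbb C^d$ with $\mathbb R^{2d}$ shows that the value is the same.

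**Definition 2.4 (Graph of an alphabet).** The graph $H_V$ has vertex set $V$, and $u,v$ are adjacent when $\sqrt{uv}\notin V$.

### 2.3 Examples

**Two communities with the same mean.** Let $0<a<b$ and $d=1$. Give the first community the positions $x[k]=a^k$, and the second $x[k]=ab^{k-1}$. Within the first community every edge has weight $a^2$. Between communities, an edge of weight $ab$ appears with probability $a/b$. Within the second, an edge of weight $b^2$ appears with probability $(a/b)^2$. All nodes have the same first-order position, but the joint dimension is two.

**Product configurations.** The following lemma extends this construction to vectors.

**Lemma 2.5.** *Let $B\subset(0,\infty)$ be finite, let $U_b\subseteq\mathbb R^d$ be subspaces for $b\in B$, and let $E=\prod_bU_b$. Call $w$ active if $w=bc$ with $U_b\not\perp U_c$. For $\boldsymbol\xi,\boldsymbol\eta\in E$, set*
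$$\pi_w(\boldsymbol\xi,\boldsymbol\eta)=\sum_{(b,c):\,bc=w}\boldsymbol\xi_b^\top\boldsymbol\eta_c.$$
*Suppose that $V$ contains every active $w$, and that some $\boldsymbol\xi^0\in E$ has $\pi_w(\boldsymbol\xi^0,\boldsymbol\xi^0)>0$ for every active $w$. Then $D(d,V)\ge\sum_b\dim U_b$.*

*Proof.* Scale $\boldsymbol\xi^0$ so that $\sum_w\pi_w(\boldsymbol\xi^0,\boldsymbol\xi^0)<1$. For all $\boldsymbol\xi,\boldsymbol\eta$ in a small neighborhood of $\boldsymbol\xi^0$, the numbers $\pi_w(\boldsymbol\xi,\boldsymbol\eta)$ are nonnegative, vanish for $w\notin V$, and sum to less than one. Choose a basis $\boldsymbol\xi^1,\dots,\boldsymbol\xi^N$ of $E$ in this neighborhood, and put $\mathbf x_i[k]=\sum_bb^k\boldsymbol\xi^i_b$. Then
$$\mathbf x_i[k]^\top\mathbf x_j[k]=\sum_ww^k\,\pi_w(\boldsymbol\xi^i,\boldsymbol\xi^j),$$
so this is a configuration, with the remaining probability assigned to weight $0$. The sequences $k\mapsto b^k$ are linearly independent, and hence so are the $N$ latent sequences. ∎

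## 3 Structural results

### 3.1 Characterization of the joint dimension

**Theorem 3.1.** *For every alphabet $V$ and every $d\ge1$,*
$$\max\{d\,\alpha(H_V),\ \nu_{d-1}(H_V)+1\}\;\le\; D(d,V)\;\le\;\nu_d(H_V).$$
*In particular, $D(1,V)=\alpha(H_V)$ and $\lim_{d\to\infty}D(d,V)/d=\alpha_p(H_V)$.*

A general configuration need not have the product form of Lemma 2.5. For instance, each $\mathbf X[k]$ may be rotated separately. The next proposition shows that a packing can nevertheless be extracted as $k\to\infty$. It does not require the entries of $\mathbf P_v$ to be probabilities, which will matter in Section 4.

**Proposition 3.2.** *Let $\mathbf P_v$, $v\in V$, be real symmetric matrices, and let $\mathbf X[k]\in\mathbb R^{N\times d}$ satisfy (1) for all $k\ge1$. Then $H_V$ has a packing in $\mathbb R^d$ of size $\dim\mathcal S$.*

*Proof.* Let $\mathbf a\in\mathcal S$ be nonzero. The sequence
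$$\|\mathbf X[k]^\top\mathbf a\|^2=\sum_vv^k\,\mathbf a^\top\mathbf P_v\mathbf a$$
is not identically zero, since otherwise $\mathbf a\perp\mathcal S$. Let $\rho(\mathbf a)$ be the largest $v$ with a nonzero coefficient. Then
$$\lim_{k\to\infty}\rho(\mathbf a)^{-k}\|\mathbf X[k]^\top\mathbf a\|^2\in(0,\infty).\tag{3}$$

For $v\in V$, let $E_v$ be the subspace of those $\mathbf a\in\mathcal S$ for which $v^{-k/2}\mathbf X[k]^\top\mathbf a$ is bounded in $k$. By (3), it consists of $\mathbf 0$ and the vectors with $\rho(\mathbf a)\le v$. These subspaces increase with $v$, and the last is $\mathcal S$. Let $L_v$ be a complement in $E_v$ of the preceding subspace, with $L_v=E_v$ for the smallest weight. Then $\sum_v\dim L_v=\dim\mathcal S$, and $\rho=v$ on $L_v\setminus\{\mathbf 0\}$.

The linear maps
$$T_{v,k}:L_v\to\mathbb R^d,\qquad T_{v,k}\mathbf a=v^{-k/2}\mathbf X[k]^\top\mathbf a,$$
are bounded in $k$. Along a common subsequence they converge to maps $T_v$, which are injective by (3). Put $U_v=T_vL_v$, so that $\sum_v\dim U_v=\dim\mathcal S$.

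It remains to check orthogonality. For $\mathbf a\in L_u$ and $\mathbf b\in L_v$,
$$(T_{u,k}\mathbf a)^\top(T_{v,k}\mathbf b)=\sum_{w\in V}\Big(\frac{w}{\sqrt{uv}}\Big)^k\,\mathbf a^\top\mathbf P_w\mathbf b .$$
The left side is bounded, so all coefficients with $w>\sqrt{uv}$ vanish. If $u$ and $v$ are adjacent, there is no term with $w=\sqrt{uv}$. The sum then tends to zero, and $U_u\perp U_v$. ∎

**Proof of Theorem 3.1.** Proposition 3.2 gives the upper bound.

If $I$ is an independent set of $H_V$, apply Lemma 2.5 with $B=\{\sqrt v:v\in I\}$, $U_b=\mathbb R^d$ and $\boldsymbol\xi^0_b=\mathbf e_1$. This gives $D(d,V)\ge d|I|$.

Now let $(U_v)$ be a packing in $\mathbb R^{d-1}$. We use the spare coordinate to make all probabilities positive. For $t\in\mathbb R$ and $\boldsymbol\xi\in E=\prod_vU_v$, define
$$\mathbf x_{t,\boldsymbol\xi}[k]=\Big(t\,\Big(\sum_vv^k\Big)^{1/2},\ \sum_vv^{k/2}\boldsymbol\xi_v\Big)\in\mathbb R^d.$$
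The packing condition removes all cross terms with $\sqrt{uv}\notin V$, so
$$\mathbf x_{t,\boldsymbol\xi}[k]^\top\mathbf x_{s,\boldsymbol\eta}[k]=\sum_{w\in V}w^k\Big(ts+\sum_{\sqrt{uv}=w}\boldsymbol\xi_u^\top\boldsymbol\eta_v\Big).$$
When both parameters are near $((2R)^{-1/2},\mathbf 0)$, the $R$ coefficients are positive and sum to less than one. Choose a basis of $\mathbb R\times E$ in that neighborhood. The map $(t,\boldsymbol\xi)\mapsto\mathbf x_{t,\boldsymbol\xi}$ is linear and injective, so the resulting configuration has joint dimension $1+\dim E$. ∎

The two bounds coincide for the alphabets most common in applications.

**Corollary 3.3.** *For every $d\ge1$:*

*(a) $D(d,\{1,\dots,R\})=d\lfloor\sqrt R\rfloor$.*

*(b) $D(d,V)=d$ if and only if no three distinct elements of $V$ form a geometric progression.*

*(c) $D(d,V)\le d\lceil R/2\rceil$, with equality when $V$ is a geometric progression.*

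*Proof.* The subspaces on a clique are mutually orthogonal. Hence $\nu_d(H_V)\le dc$ whenever $c$ cliques cover $V$.

(a) Write each weight as $sm^2$ with $s$ squarefree. Distinct weights with the same $m$ have an irrational geometric mean, so $\lfloor\sqrt R\rfloor$ cliques cover $V$. The perfect squares form an independent set of that size.

(b) If there is no progression, $H_V$ is complete. Otherwise the two ends of a progression are independent, and $D(d,V)\ge2d$.

(c) Consecutive weights are adjacent, because their geometric mean lies strictly between them. Thus $\lceil R/2\rceil$ cliques cover $V$. In a geometric progression, the terms in odd positions are independent. ∎

**Remark 3.1 (Role of the hypotheses).** An interval contains arbitrarily long geometric progressions, so for continuous weights the joint dimension is unbounded even when $d=1$. Positive semidefiniteness also matters. For any $V$, take $\mathbf P_v=\mathbf f_v\mathbf 1^\top+\mathbf 1\mathbf f_v^\top$ with small generic positive vectors $\mathbf f_v$ and $N>R$. Every moment matrix then has signature $(1,1)$, yet their column spaces span $R+1$ dimensions.

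### 3.2 Discriminative power of higher-order embeddings

Assumption 1 of [1] implies that $\mathbf X[1]$ almost surely has rank $d$ for large $N$. Under this condition we can say exactly when higher moments identify more than the mean does.

**Corollary 3.4.** *Suppose that $V$ contains no three-term geometric progression and that $\operatorname{rank}\mathbf X[1]=d$. Then there are $d\times d$ matrices $\mathbf T_k$ with*
$$\mathbf X[k]=\mathbf X[1]\mathbf T_k\qquad\text{for all }k\ge1.$$
*In particular, nodes with the same first-order position have the same edge-weight distributions. If $V$ contains such a progression, both conclusions fail for some configuration with $\operatorname{rank}\mathbf X[1]=d$.*

*Proof.* By Corollary 3.3(b), $\mathcal S=\operatorname{col}\mathbf X[1]$, which gives the first part. For the second, write the progression as $a^2,ab,b^2$. Take $d$ copies of the two-community example of Section 2.3 on orthogonal axes. ∎

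This is a statement about the true positions. Even when $\mathbf X[k]=\mathbf X[1]\mathbf T_k$, a higher-order embedding may have a better signal-to-noise ratio.

### 3.3 Dependence on the embedding dimension

Every exact value in Corollary 3.3 satisfies $D(d,V)=d\,D(1,V)$. In those cases, $d$ unrelated one-dimensional models already attain the maximum. This is not true in general.

**Theorem 3.5.**

*(a) $D(2,V)=2D(1,V)$ for every alphabet $V$.*

*(b) There is an alphabet of integers with $D(d,V)>d\,D(1,V)$ for all $d\ge3$.*

*(c) There is $c>0$ such that, for infinitely many $d$, some alphabet of integers has $D(d,V)\ge e^{cd}D(1,V)$.*

*(d) No algorithm computes, for every alphabet $V$ of integers, a number within distance $1$ of $\lim_dD(d,V)/d$.*

The threshold $d=3$ is that of the Kochen–Specker theorem [11], and the proof of (b) uses the thirteen rays of Yu and Oh [12]. Parts (c) and (d) use the fact that alphabets encode every packing problem.

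**Proposition 3.6.** *From any graph $H$ with at least one vertex, one can compute an alphabet $V$ of integers with $\nu_d(H_V)=\nu_d(H)$ for all $d$.*

*Proof.* Assign distinct primes $p_i$ to the vertices. Let $V$ consist of the squares $p_i^2$ and the products $p_ip_j$ over distinct nonadjacent $i,j$. The squares induce a copy of $H$, so $\nu_d(H_V)\ge\nu_d(H)$.

Each product $p_ip_j$ has an irrational geometric mean with every other weight, so it is adjacent to all of them. If these products receive total dimension $m$ in a packing, the size of that packing is at most
$$m+\nu_{d-m}(H)\le\nu_m(H)+\nu_{d-m}(H)\le\nu_d(H).\qquad∎$$

**Proof of Theorem 3.5.** (a) Take a packing in $\mathbb R^2$, with orthogonal projectors $\boldsymbol\Pi_v$. Choose an orthonormal basis $\mathbf f_1,\mathbf f_2$ such that no line of the packing makes an angle of $\pi/4$ with $\mathbf f_1$. The sets $I_j=\{v:\|\boldsymbol\Pi_v\mathbf f_j\|^2>1/2\}$ are independent, by Bessel's inequality. Each $v$ belongs to exactly $\dim U_v$ of them. Hence $\nu_2\le2\alpha$, and Theorem 3.1 gives the claim.

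(c) Let $4\mid n$, and let $H$ join the orthogonal pairs in $\{\pm1\}^n$. Giving each vector its own span shows that $\nu_n(H)\ge2^n$. Frankl and Rödl [14] proved that $\alpha(H)\le(2-\varepsilon)^n$ for an absolute $\varepsilon>0$ and all large such $n$. The alphabet of Proposition 3.6 therefore has $D(n+1,V)>2^n$ and $D(1,V)\le(2-\varepsilon)^n$.

Parts (b) and (d) are proved in Appendices A and B. ∎

## 4 Statistical consequences

So far all moments have been specified exactly. We now relax this requirement, and then show that $D(d,V)$ measures the statistical complexity of the model.

### 4.1 Finitely many approximate moments

**Theorem 4.1.** *Let $m=\nu_d(H_V)$. There is $K_0=K_0(d,V)$ such that, for each $K\ge K_0$, the following holds with a constant $C=C(d,V,K)$. If $\mathbf X[1],\dots,\mathbf X[K]\in\mathbb R^{N\times d}$ and symmetric matrices $\mathbf P_v$ satisfy*
$$\Big\|\mathbf X[k]\mathbf X[k]^\top-\sum_vv^k\mathbf P_v\Big\|\le\delta,\qquad 1\le k\le K,\tag{4}$$
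*then $\sigma_{m+1}\big([\mathbf X[1]\mid\cdots\mid\mathbf X[K]]\big)^2\le C\delta$.*

The constants do not depend on $N$, and no eigenvalue gap is assumed. For count weights, any fitted embeddings that satisfy (4) thus have at most $d\lfloor\sqrt R\rfloor$ joint singular values above $\sqrt{C\delta}$.

*Proof.* Write $\mathbf S=\sum_{k\le R}\mathbf X[k]\mathbf X[k]^\top$. We claim that there are $K_0\ge R$ and $\varepsilon>0$ for which (4), with $K=K_0$ and $\delta=\varepsilon$, has no solution with $N=m+1$ and $\mathbf S=\mathbf I$.

Otherwise, take such solutions with $K\to\infty$ and $\delta=1/K$. The first $R$ inequalities and the invertibility of $(v^k)$ show that the matrices $\mathbf P_v$ stay bounded. Pass to a convergent subsequence. In the limit, every $\sum_vv^k\mathbf P_v$ is PSD of rank at most $d$, and the first $R$ of these matrices sum to $\mathbf I$. Proposition 3.2 gives a packing of size $m+1$, a contradiction.

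Now consider any solution of (4) with $K\ge K_0$, and let $\lambda=\sigma_{m+1}(\mathbf S)$. If $\lambda>0$, the rescaled leading eigenvectors of $\mathbf S$ form a matrix $\mathbf A\in\mathbb R^{N\times(m+1)}$ with $\mathbf A^\top\mathbf S\mathbf A=\mathbf I$ and $\|\mathbf A\|^2=1/\lambda$. The matrices $\mathbf A^\top\mathbf X[k]$ and $\mathbf A^\top\mathbf P_v\mathbf A$ satisfy (4) with error $\delta/\lambda$. The claim gives $\lambda\le\delta/\varepsilon$.

Finally, each function $v\mapsto v^k$ on $V$ is a linear combination of $v,\dots,v^R$. By (4), this gives $\mathbf X[k]\mathbf X[k]^\top\preceq C'(\mathbf S+\delta\mathbf I)$ for $k\le K$, with $C'=C'(V,K)$. Summing over $k$ and comparing the $(m+1)$-th eigenvalues finishes the proof. ∎

**Remark 4.1 (Graph generation).** The generator of [1, Section 4.1] uses exactly $R$ moments of positive order, and these do not yet reveal the constraint. Choose $\mathbf x_i[k]$, for $k\le R$, generically near $(\sum_vv^k/2R)^{1/2}\mathbf e_1$. Every Vandermonde system then has a valid solution, and the $R$ embeddings have joint rank $dR$ once $N\ge dR$. By Corollary 3.3(c), for $R\ge2$ such an input cannot be continued to a WRDPG of dimension $d$ over $V$.

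### 4.2 Description length

Let $\mathcal P_N$ be the set of laws of $(W_{ij})_{i<j}$ given the latent positions, as these range over all configurations of $N$ nodes and dimension $d$ over $V$. The *minimax redundancy* is
$$\operatorname{Red}_N(d,V)=\inf_Q\sup_{P\in\mathcal P_N}\operatorname{KL}(P\,\|\,Q).$$
It is the extra code length, or equivalently the extra cumulative log loss in predicting the edges, caused by not knowing the latent positions.

**Theorem 4.2.** *For fixed $d$ and $V$,*
$$\operatorname{Red}_N(d,V)=\tfrac12\,D(d,V)\,N\log N+O(N\log\log N).$$

A regular parameter that is observed $N$ times costs $\frac12\log N$ [18]. The theorem therefore says that a node has exactly $D(d,V)$ parameters, which for counts is $d\lfloor\sqrt R\rfloor$. The classical expansion does not apply here, because the number of parameters grows and edge probabilities may be arbitrarily close to zero. The proof in Appendix C handles this with a change of variables modeled on Minty's parametrization of monotone operators [19].

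## 5 Conclusions

The number of coordinates that a WRDPG can give a node is governed by the geometric progressions among the possible weights. We determined it exactly for counts, for geometric and progression-free alphabets, and for all alphabets when $d\le2$. In the remaining cases Theorem 3.1 determines it up to a shift of $d$ by one. This gives the dimension that a linear joint embedding may need, and the leading term of the model's description length.

Two questions remain open. We do not have an exact formula for $D(d,V)$ for arbitrary $V$ and $d\ge3$. Also, the number $K_0$ in Theorem 4.1 comes from compactness, and a small explicit value for counts would be useful in practice.

## Appendix A: Proof of Theorem 3.5(b)

By (2), it suffices to treat $d=3$. No spare coordinate is available, so we obtain positive probabilities by adding a small number of auxiliary elements in Lemma 2.5.

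**The rays.** Let $\mathbf u_1,\dots,\mathbf u_{13}$ be unit vectors along the three axes, the six face diagonals and the four body diagonals of a cube [12]. Give the body diagonals multiplicity $\omega_i=2$ and the others $\omega_i=3$, for a total of $35$.

Every pairwise nonorthogonal subfamily has total multiplicity at most $11$ (see [13]). To check this, note that the axes and face diagonals split into three orthogonal triples. Also, each face diagonal is orthogonal to exactly two body diagonals, and this matches the six face diagonals with the six pairs of body diagonals. Suppose the subfamily contains $h$ body diagonals.

- If $h\le1$, its total is at most $9+2$.
- If $h=2$, it has at most one face diagonal and one axis, so its total is at most $10$.
- If $h\ge3$, it has no face diagonal and at most one axis, so its total is at most $3+8$.

**The alphabet.** Choose a unit vector $\mathbf u_0$ that is orthogonal to none of the rays, and fix their signs so that $\mathbf u_0^\top\mathbf u_i>0$. Let $\mathcal E$ be the set of pairs $e=\{i,j\}$ of distinct nonorthogonal rays. Take distinct primes $q$, $p_1,\dots,p_{13}$ and $r_e$ for $e\in\mathcal E$, and write $p_e=p_ip_j$. For a large integer $L$, let $B$ be the union of the disjoint sets
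$$B_i=\{p_iq^s:0\le s<\omega_iL^2\},$$
$$A_e=\{r_eq^s:0\le s<L\},\qquad A'_e=\{r_e^{-1}p_eq^{Ls}:0\le s<6L\}.$$
Put $U_b=\mathbb R\mathbf u_i$ on $B_i$, and $U_b=\mathbb R\mathbf u_0$ on every $A_e$ and $A'_e$. Let $V$ be the set of active products.

**Lower bound on $D(3,V)$.** Set $\boldsymbol\xi_b^0=\varepsilon\mathbf u_i$ on $B_i$, and $\boldsymbol\xi_b^0=\mathbf u_0$ elsewhere. In $\pi_w(\boldsymbol\xi^0,\boldsymbol\xi^0)$, every nonorthogonal pair contributes a positive term, except possibly the pairs in $B_i\times B_j$ with $e=\{i,j\}\in\mathcal E$. Those terms are $O(\varepsilon^2)$. Moreover,
$$B_iB_j\subseteq\{p_eq^s:0\le s<6L^2\}=A_eA_e',$$
so the same $w$ also receives a term equal to $1$. For small $\varepsilon$, Lemma 2.5 gives $D(3,V)\ge35L^2$.

**Upper bound on $D(1,V)$.** Write each weight as $cq^s$, where $s\ge0$ and the *core* $c$ does not involve $q$. The possible cores are as follows, with $e\ne f$ in $\mathcal E$.

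| Type | Core | Restriction |
|---|---|---|
| 1 | $p_i^2$ | $s<2\omega_iL^2$ |
| 2 | $r_e^2$ or $r_e^{-2}p_e^2$ | $O(L)$ weights in total |
| 3 | $p_e$ | $s<6L^2$ |
| 4 | $r_er_f$, $r_er_f^{-1}p_f$ or $r_e^{-1}r_f^{-1}p_ep_f$ | $s<12L^2$ |
| 5 | $r_ep_l$ | $s<4L^2$ |
| 6 | $r_e^{-1}p_ep_l$ | $s<9L^2$ |

Let $I$ be independent in $H_V$. Its elements have rational pairwise geometric means. Hence their exponents $s$ have the same parity, and their cores agree modulo rational squares.

A core of type 3 or 4 agrees with no other core modulo squares, so if one occurs in $I$ then $|I|\le6L^2$. A class that contains a core of type 5 or 6 contains at most one of each type and nothing else. In that case $|I|\le7L^2$.

Otherwise only types 1 and 2 occur. If distinct cores $p_i^2$ and $p_j^2$ both occur, then $p_ip_j$ is a core, so $\{i,j\}\in\mathcal E$. The rays that occur are thus pairwise nonorthogonal, and ray $i$ contributes at most $\omega_iL^2$ elements. This gives $|I|\le11L^2+O(L)$.

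Therefore $3D(1,V)\le33L^2+O(L)<35L^2\le D(3,V)$ for large $L$. Multiplying $V$ by a common denominator makes its elements integers. ∎

## Appendix B: Proof of Theorem 3.5(d)

We use $\mathrm{MIP}^*=\mathrm{RE}$ [15] in the following form. From a Turing machine one can compute a finite two-player game with these properties.

- If the machine halts, the players can win with certainty using projective measurements on a finite-dimensional maximally entangled state.
- If it does not halt, no finite-dimensional entangled strategy wins with probability greater than $1/2$.

The perfect strategies constructed in [15] are synchronous, so they can be taken in the stated form by [16, Lemma 3.2]. The reduction below uses the game graph of [16]; see [17] for a related hardness result.

Let $\mathcal Q$ be the disjoint union of the two players' question sets. The vertices of a graph $G$ are the question–answer pairs. Join two vertices if they are different answers to the same question. Also join a vertex of the first player to one of the second if their questions are asked together with positive probability and their answers are rejected. Each question gives a clique, so $\alpha_p(G)\le|\mathcal Q|$.

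On a maximally entangled state of local dimension $n$, outcomes with projectors $\mathbf A$ and $\mathbf B$ occur together with probability $\operatorname{tr}(\mathbf A\mathbf B^\top)/n$. In a perfect strategy, the first player's projectors and the transposes of the second player's therefore form a complex packing of size $n|\mathcal Q|$. So $\alpha_p(G)=|\mathcal Q|$ if the machine halts.

Conversely, take a packing in $\mathbb R^n$ of size $n(|\mathcal Q|-\gamma)$. Complete the subspaces of each question to a measurement by adding their orthogonal complement, on which the player answers arbitrarily. These complements have total dimension $\gamma n$. With a maximally entangled state, the players can lose only if one of them obtains a complement, which has probability at most $\gamma$. So $\alpha_p(G)\le|\mathcal Q|-1/2$ if the machine does not halt.

Let $H$ consist of five disjoint copies of $G$, so that $\alpha_p(H)=5\alpha_p(G)$. For the alphabet of Proposition 3.6, the limit of $D(d,V)/d$ equals $5|\mathcal Q|$ in the first case and is at most $5|\mathcal Q|-5/2$ in the second. Approximating it within $1$ would decide the halting problem. ∎

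## Appendix C: Proof of Theorem 4.2

Write $D=D(d,V)$. Implied constants depend only on $d$ and $V$.

### C.1 Upper bound

We construct a Kullback–Leibler cover of $\mathcal P_N$ and mix over it, as in [20].

**Coordinates.** Given a configuration, take a basis matrix of $\mathcal S$ and choose a square submatrix, with row set $I$, whose determinant has maximal absolute value. Multiply the basis matrix on the right by the inverse of this submatrix. The result $\mathbf Z$ is the identity on the rows $I$, and its entries lie in $[-1,1]$ by Cramer's rule. Since $\mathbf P_v$ is symmetric with column space in $\mathcal S$, we have $\mathbf P_v=\mathbf Z\mathbf C_v\mathbf Z^\top$, where $\mathbf C_v=(\mathbf P_v)_{I,I}$.

Pad with zeros so that the rows $\mathbf z_i$ lie in $\mathbb R^D$, and put $\mathbf C_0=-\sum_{v\in V}\mathbf C_v$. For $v\in V\cup\{0\}$, the entries of $\mathbf C_v$ lie in $[-1,1]$, and the edge probabilities are
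$$P_{ijv}=1_{\{v=0\}}+\mathbf z_i^\top\mathbf C_v\mathbf z_j.$$
In this subsection, sums over $v$ include $0$. For $N\ge2$, define
$$\ell_{ijv}=\log(P_{ijv}+N^{-2}),\qquad \mathbf g_i=\sum_{j\ne i}\sum_v\ell_{ijv}\mathbf C_v\mathbf z_j,\qquad\Lambda=2(R+1)DN\log N.$$
Let $\mathbf G$ have rows $\mathbf g_i^\top$, and set $\boldsymbol\Psi=(2\Lambda\mathbf Z+\mathbf G)/\sqrt\Lambda$. Since $|\ell_{ijv}|\le2\log N$ and $\|\mathbf C_v\|\le D$, every entry of $\boldsymbol\Psi$ is $O(\sqrt\Lambda)$.

**Comparing two configurations.** Use primes for the second configuration, $\Delta$ for the first minus the second, and a bar for their average. Put
$$J=\sum_{i<j}\sum_v\Delta P_{ijv}\,\Delta\ell_{ijv}.$$
Suppose first that $\mathbf C_v=\mathbf C_v'$ for all $v$. We have the identities
$$\Delta P_{ijv}=\Delta\mathbf z_i^\top\mathbf C_v\bar{\mathbf z}_j+\Delta\mathbf z_j^\top\mathbf C_v\bar{\mathbf z}_i,\qquad \Delta(\ell_{ijv}\mathbf z_j)=\bar{\mathbf z}_j\,\Delta\ell_{ijv}+\bar\ell_{ijv}\,\Delta\mathbf z_j.$$
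Together with the Cauchy–Schwarz inequality, they give
$$
\begin{aligned}
J&=\langle\Delta\mathbf Z,\Delta\mathbf G\rangle-\sum_{i\ne j}\sum_v\bar\ell_{ijv}\,\Delta\mathbf z_i^\top\mathbf C_v\Delta\mathbf z_j\\
&\le\langle\Delta\mathbf Z,\Delta\mathbf G\rangle+\Lambda\|\Delta\mathbf Z\|_F^2\;\le\;\tfrac14\|\Delta\boldsymbol\Psi\|_F^2.
\end{aligned}
$$
The first line uses no relation between $\ell$ and $P$. Suppose now only that $\mathbf C_v$ and $\mathbf C_v'$ differ entrywise by at most $N^{-3}$. Replacing $\mathbf C_v'$ by $\mathbf C_v$ in $P'$ and $\mathbf G'$, while keeping $\ell'$ fixed, changes both sides of that line by $O(N^{-1}\log N)$. Hence
$$J\le\tfrac14\|\Delta\boldsymbol\Psi\|_F^2+O(1).\tag{5}$$

Let $Q'$ be the law with independent edges and probabilities proportional to $P'_{ijv}+N^{-2}$. The inequality $\log x\le x-1$ gives $\sum_v(P'_{ijv}+N^{-2})\Delta\ell_{ijv}\le0$. Therefore
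$$\operatorname{KL}(P\|Q')\le\sum_{i<j}\sum_v(P_{ijv}+N^{-2})\Delta\ell_{ijv}+O(\log N)\le J+O(\log N).\tag{6}$$

**The cover.** Group configurations by the integer parts of the entries of $\boldsymbol\Psi$ and of the matrices $N^3\mathbf C_v$. The number $M$ of groups satisfies
$$\log M\le\tfrac12ND\log\Lambda+O(N).$$
Choose one representative from each group, and let $Q$ be the uniform mixture of their laws $Q'$. By (5) and (6), every $P\in\mathcal P_N$ has $\operatorname{KL}(P\|Q')=O(N)$ for its own representative. Thus
$$\operatorname{KL}(P\|Q)\le\log M+O(N)\le\tfrac12DN\log N+O(N\log\log N).$$

### C.2 Lower bound

A configuration of joint dimension $D$ contains $D$ linearly independent latent sequences $\mathbf y_1,\dots,\mathbf y_D$. Let $\mathbf C_v$, $v\in V$, be their $D\times D$ probability matrices. For $\mathbf z\ge\mathbf 0$ with $\sum_sz_s\le1$, put $\mathbf x_{\mathbf z}=\sum_sz_s\mathbf y_s$. Any finite list of such sequences is a configuration, with probabilities $\mathbf z^\top\mathbf C_v\mathbf z'$.

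If $\mathbf z\in\mathbb R^D$ and $\mathbf C_v\mathbf z=\mathbf 0$ for all $v$, then $\|\sum_sz_s\mathbf y_s[k]\|^2=0$ for all $k$, so $\mathbf z=\mathbf 0$. Hence there is $\kappa>0$ with $\max_v\|\mathbf C_v\mathbf z\|_\infty\ge\kappa\|\mathbf z\|_\infty$ for all $\mathbf z$.

Set $n=\lceil N/\log N\rceil$ and $\tau=\sqrt{(\log N)/n}$. Place $n$ nodes at each $\mathbf y_s$. Give the other $N-Dn$ nodes independent uniform parameters $\mathbf z_i$ on a grid of mesh $4\tau/\kappa$ in $[0,1/D]^D$. These parameters have total entropy at least
$$(N-Dn)\,D\log\frac{\kappa}{4D\tau}=\tfrac12DN\log N-O(N\log\log N).$$

The frequency of weight $v$ among the edges from node $i$ to the copies of $\mathbf y_s$ has mean $(\mathbf C_v\mathbf z_i)_s$. By Hoeffding's inequality, all these frequencies are within $\tau$ of their means with probability at least $1-2RD/N$. On that event they determine every $\mathbf z_i$.

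By Fano's inequality, the mutual information between the parameters and $\mathbf W$ is at least $\tfrac12DN\log N-O(N\log\log N)$. For every $Q$, the average of $\operatorname{KL}(P\|Q)$ over the parameters is at least this mutual information. ∎

## References

[1] B. Marenco, P. Bermolen, M. Fiori, F. Larroca and G. Mateos. Weighted random dot product graphs. *Electron. J. Stat.* 20(1), 2456–2499, 2026.

[2] A. Athreya et al. Statistical inference on random dot product graphs: a survey. *J. Mach. Learn. Res.* 18, 2018.

[3] D. DeFord and D. Rockmore. A random dot product model for weighted networks. arXiv:1611.02530.

[4] I. Gallagher, A. Jones, A. Bertiger, C. Priebe and P. Rubin-Delanchy. Spectral embedding of weighted graphs. arXiv:1910.05534.

[5] J. Arroyo, A. Athreya, J. Cape, G. Chen, C. Priebe and J. Vogelstein. Inference for multiple heterogeneous networks with a common invariant subspace. *J. Mach. Learn. Res.* 22, 2021.

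[6] A. Jones and P. Rubin-Delanchy. The multilayer random dot product graph. arXiv:2007.10455.

[7] J. Wang and R. K. W. Wong. Low-rank distributional matrix completion. arXiv:2606.04176.

[8] B. Reznick. Extremal PSD forms with few terms. *Duke Math. J.* 45, 1978.

[9] F. De Terán, F. Dopico and D. S. Mackey. Spectral equivalence of matrix polynomials and the index sum theorem. *Linear Algebra Appl.* 459, 2014.

[10] D. Roberson. *Variations on a Theme: Graph Homomorphisms.* PhD thesis, University of Waterloo, 2013.

[11] S. Kochen and E. Specker. The problem of hidden variables in quantum mechanics. *J. Math. Mech.* 17, 1967.

[12] S. Yu and C. H. Oh. State-independent proof of Kochen–Specker theorem with 13 rays. *Phys. Rev. Lett.* 108, 030402, 2012.

[13] A. Cabello, M. Kleinmann and C. Budroni. Necessary and sufficient condition for quantum state-independent contextuality. arXiv:1501.03432.

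[14] P. Frankl and V. Rödl. Forbidden intersections. *Trans. Amer. Math. Soc.* 300, 1987.

[15] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. MIP\*=RE. arXiv:2001.04383.

[16] L. Mančinska, D. Roberson and A. Varvitsiotis. Deciding the existence of perfect entangled strategies for nonlocal games. arXiv:1506.07429.

[17] L. Mančinska, P. Spaas and T. Spirig. Gap-preserving reductions and RE-completeness of independent set games. arXiv:2505.05253.

[18] B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36, 1990.

[19] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[20] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.
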